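\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\it Proof.}\ }{\qquad$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bL}{{\bf L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
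\newcommand{\ad}{\operatorname{ad}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\vc}[1]{\overrightarrow{#1}}

\begin{document}

\title{{\bf Covariance fields on symmetric spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Riemannian symmetric spaces on which a distribution can be recovered
from its covariance field. In nonpositive curvature they are the non-flat spaces of rank
one, the irreducible spaces of rank two not of type $A_2$, an explicit list in ranks
three and four, and certain products of two factors. There the field on any open set
determines every distribution with finite second moment. On the other spaces it does not
even determine smooth densities of small support, although the full rank condition,
proposed earlier as sufficient, holds on all that are not flat. The same list settles
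the local problem on spaces of compact type. For positive definite $n\times n$ matrices
of determinant one, $n\ge3$, we show that exactly $\lceil n/2\rceil+1$ moment fields
are needed.
\end{abstract}

\section{Preliminaries}

Balov \cite{balov} attaches to a distribution $F$ on a Riemannian manifold the
{\it covariance field}
$$
\Sigma(q)=\int \vc{qp}\otimes\vc{qp}\;dF(p),\qquad \vc{qp}=\exp_q^{-1}p,
$$
and asks whether it determines $F$. Our main result, Theorem \ref{th:main}, answers the
question on symmetric spaces. We begin by fixing notation and stating the results we
borrow. General references are \cite{helgason1,helgason2} for symmetric spaces,
\cite{kr,richardson} for their complexifications and \cite{htt} for $\cD$-modules.

\subsection{Symmetric spaces}

Until Section \ref{sec:main}, $M=G/K$ is a symmetric space of noncompact type and rank
$r$, with $G$ connected and adjoint, base point $o$ and Cartan involution $\theta$.
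Lie algebras are complexified, and a subscript $\R$ marks the real form. We have
$\fg=\fk\oplus\fp$, a Cartan subspace $\fa\subset\fp$, the restricted root system $\Phi$
with multiplicities $m_\alpha$, and the Weyl group $W$. The intersections of
$\fg_\alpha+\fg_{-\alpha}$ with $\fk$ and $\fp$ are $\fk_\alpha$ and $\fp_\alpha$.
The Killing form identifies spaces with their duals.

Let $\bG$ be the adjoint group of $\fg$, $\bK$ the connected subgroup with Lie algebra
$\fk$, and $\bL$ the centralizer of $\fa$ in $\bK$. A dot denotes the adjoint action.
An {\it invariant} is a $\bK$-invariant polynomial on $\fp$. The invariants restrict
isomorphically onto $\C[\fa]^W$ and define a map $\pi:\fp\to\fa/W$.

The {\it wall multiplicity} of an indivisible root $\alpha$ is $m_\alpha+m_{2\alpha}$.
We call $\Phi$ {\it odd} if all wall multiplicities are odd. In types $B_n$, $C_n$, $BC_n$
we write $a$ for the multiplicity of $e_i\pm e_j$ and $b$ for that of the wall $x_i=0$.
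We use the following facts from Cartan's list \cite[Ch.~X]{helgason1}.
\begin{itemize}
\item Every non-reduced system has $m_{e_i}$ even and $m_{2e_i}$ odd, and $a$ is even if
$n\ge2$.
\item If $n\ge3$ and $a$ is odd, then $a=1$ and $M$ is $Sp(n,\R)/U(n)$, with $b=1$, or
$SO_0(n,q)/SO(n)\times SO(q)$, with $b=q-n>0$.
\item In type $B_2=C_2$, either $G$ is a complex group or the long roots have odd
multiplicity. In type $G_2$, the group is complex or split.
\end{itemize}

\begin{definition}\label{def:classes}
The class $\cC_1$ consists of the irreducible odd spaces of rank one, of type $B_2$ or of
type $G_2$. These are the rank one spaces other than the odd-dimensional real hyperbolic
ones, $SO_0(2,q)/SO(2)\times SO(q)$ with $q\ge3$ odd, and $G_{2(2)}/SO(4)$.

The class $\cC_2$ consists of the following spaces of noncompact type:
\begin{enumerate}
\item[(i)] all spaces of rank one;
\item[(ii)] all irreducible spaces of rank two whose root system is not $A_2$;
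\item[(iii)] the irreducible odd spaces of rank three or four that are not simply laced,
namely $Sp(n,\R)/U(n)$ and $SO_0(n,q)/SO(n)\times SO(q)$ with $n\in\{3,4\}$, $q>n$ and
$n+q$ odd, and $F_{4(4)}/Sp(3)Sp(1)$;
\item[(iv)] the products of two members of $\cC_1$.
\end{enumerate}
\end{definition}
We apply the same names to root systems with multiplicities. For $H_0\in\fa$ put
$$
\Phi_0=\{\alpha\in\Phi:\ \sinh\alpha(H_0)=0\},
$$
with the inherited multiplicities.

\begin{lemma}\label{lem:sub}
If $\Phi_0$ has rank $r$ and lies in $\cC_2$, then $\Phi$ lies in $\cC_2$.
\end{lemma}
\begin{proof}
The system $\Phi$ has rank at most four and at most two components. Suppose it is
irreducible. For $r\le2$ it suffices to note that $A_2$ has no proper subsystem of rank
two. Each member of $\cC_2$ of rank three or four contains an odd $B_2$ or $G_2$, and an
irreducible system containing one of these is odd, reduced and not simply laced.
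If $\Phi$ has two components, each contains a member of $\cC_1$ of its own rank. It is
then in $\cC_1$ itself, in rank two by the preceding sentence, and in rank one because
systems that are not odd are reduced.
\end{proof}

\subsection{Inverse exponential map in the complex domain}

The space $M$ is a real form of the affine variety $X=\bG/\bG^\theta$. The torus
$T=\exp(\fa)o$ equals $\fa/\Lambda$, where
$\Lambda=\{H:\sinh\alpha(H)=0\ \forall\alpha\}$. The closure of every $\bK$-orbit in $X$
meets $T$. Let $T'\subset T$ be the set where no $\sinh\alpha$ vanishes. Then
$\bK/\bL\times T'$ is a connected finite covering of a dense affine open subset of $X$
\cite{richardson}. On that subset $\vc{op}$ continues to a multivalued function, whose
values at $\kappa\exp(H)o$ are $\kappa\cdot(H+\lambda)$, $\lambda\in\Lambda$.

Fix $H_0\in\fa$ and let $x_0=\exp(H_0)o$. The fixed algebra $\fg_0=\fk_0\oplus\fp_0$ of
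$\exp(2\ad H_0)$ is a reductive symmetric pair with Cartan subspace $\fa$ and root system
$\Phi_0$. The connected group $\bK_0$ of $\fk_0$ fixes $x_0$. With
$\fu=\sum_{\alpha\notin\Phi_0}\fk_\alpha$, the map
\begin{equation}\label{eq:chart}
\fu\times\fp_0\ni(U,Y)\mapsto \exp(U)\exp(Y)x_0
\end{equation}
is a chart at $x_0$. For $Y=\kappa\cdot H$ with $\kappa\in\bK_0$, this point is
$\exp(U)\kappa\exp(H+H_0)o$. So the branches of $\vc{op}$ in the chart are
\begin{equation}\label{eq:branches}
e^{\ad U}(Y+\kappa\cdot\gamma),\qquad \gamma\in H_0+\Lambda .
\end{equation}

Near $M$ there are no singularities, uniformly in the following sense. Write
$|g|=d(o,go)$.

\begin{lemma}\label{lem:ext}
There is a connected neighborhood $\Omega$ of $1$ in $\bG$ such that, for each $g\in G$,
the function $(h,h')\mapsto\exp_o^{-1}(hgh'o)$ extends holomorphically to
$\Omega\times\Omega$ and is bounded there by $C(1+|g|)$, with $C$ independent of $g$.
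\end{lemma}
\begin{proof}
Represent $G$ by matrices on $\fg_\R$ so that $\theta(g)=(g^T)^{-1}$. For real $h,h'$ and
$A=(hgh')(hgh')^T$,
$$
2\ad\exp_o^{-1}(hgh'o)=\log A=\int_0^\infty\big((1+s)^{-1}-(A+s)^{-1}\big)ds .
$$
We have $A+s=h(gS'g^T+sS)h^T$ with $S'=h'h'^T$ and $S=(h^Th)^{-1}$. For complex $h,h'$
near $1$, the middle factor has Hermitian part at least $(gg^T+s)/2$. The eigenvalues of
$gg^T$ lie between $e^{-c|g|}$ and $e^{c|g|}$. Hence the integrand is holomorphic, and it
is both $O(1/(e^{-c|g|}+s))$ and $O(e^{c|g|}/s^2)$. Split the integral at $s=e^{c|g|}$.
\end{proof}

\subsection{Differential operators}

Let $\cD$ be the algebra of polynomial differential operators on $\fp$. An element of a
$\cD$-module is {\it torsion} if $P(\partial)$ kills it for some polynomial $P\ne0$.
Four known results will be used.

\begin{enumerate}
\item[(D1)] Duality is an exact involutive anti-equivalence of holonomic $\cD$-modules.
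It preserves characteristic varieties and commutes, up to sign, with the Fourier
transform \cite{htt}. In particular it preserves supports and the property of being a
torsion module.
\item[(D2)] On a complex simple Lie algebra, the minimal extension of the trivial local
system on the regular nilpotent orbit has a Fourier transform of full support
\cite{hk}. So it is not a torsion module.
\item[(D3)] The variety $X$ has a smooth projective $\bG$-compactification $\bar X$ with
normal crossing boundary, whose logarithmic tangent bundle is generated by $\fg$
\cite{dp,bb}. Let $\cM$ be a regular holonomic module on $X$, and let $\bar\cM$ be a
coherent module over the logarithmic differential operators on $\bar X$ that extends
$\cM$ and is contained in its direct image. Then the characteristic variety of $\bar\cM$
is the closure of that of $\cM$ (Ginsburg \cite[Appendix A]{ginsburg}; see also
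\cite[Theorem 6.1]{wz}).
\item[(D4)] If $P$ is an invariant, then $P(\partial)$ acts on $\bK$-invariant functions,
restricted to $\fa$, as $P|_\fa(T_1,\dots,T_r)$. Here the $T_i$ are the Dunkl operators
whose parameters are half the wall multiplicities \cite{heckman,dejeu}.
\end{enumerate}

We also need a simple {\it rescaling principle}. Suppose an operator with holomorphic
coefficients near $0$ kills $f$, and $\epsilon^{-d}f(\epsilon\,\cdot)\to f_0$ locally
uniformly on a complex open set as $\epsilon\to0$. Then $f_0$ is killed by the principal
part of the operator with its coefficients frozen at $0$.

\section{Moment fields and their flat models}

\subsection{Definition}

The {\it moment field of order $l$} of $F$ is $\Sigma_l(q)=\int(\vc{qp})^{\otimes l}dF(p)$.
Thus $\Sigma_2=\Sigma$. Since $\Sigma_1=-\frac12\nabla\tr\Sigma$, the covariance field on an
open set carries the same information as all fields of order at most two. For a fixed
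$k\ge1$ put
$$
Z(p)=\big((\vc{op})^{\otimes l}\big)_{0\le l\le k}.
$$
Up to the isometry $g$, the fields of order at most $k$ at $g^{-1}o$ are $\int Z(gp)dF(p)$.

By (\ref{eq:branches}), the singularities of $Z$ come from the algebraic functions
$\kappa\cdot\gamma$ on the spaces $\fp_0$. We study these first. In this section
$(\fg,\fk)$ may be any of the reductive pairs $(\fg_0,\fk_0)$.

The map $(\kappa,H)\mapsto Y=\kappa\cdot H$ makes $\bK/\bL\times\fa^{reg}$ a Galois
covering, with group $W$, of the regular semisimple set of $\fp$. The ring $\cR$ of regular
functions on the covering is a holonomic $\cD$-module. It is graded by homogeneity in $Y$,
and $\bK\times W$ acts on it. For $u$ in the symmetric algebra $S(\fa)$ put
$$
\hat u(\kappa,H)=\kappa\cdot u\in S(\fp).
$$
If $u$ has $W$-type $\tau$, the components of $\hat u$ lie in the isotypic part
$\cR^\tau$.

\begin{definition}
The tensor $u\in S(\fa)$ is {\it null} if the components of $\hat u$ are torsion.
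An irreducible representation $\tau$ of $W$ is {\it free} if $\cR^\tau$ has no nonzero
torsion element.
\end{definition}

The following remarks will be used without comment. If $P(\partial)f=0$ and $q$ is a
polynomial, then $P(\partial)^{1+\deg q}(qf)=0$. So the torsion elements form a graded
submodule, stable under $\bK\times W$. A finite-dimensional $\bK$-stable space of
homogeneous torsion elements is killed by a nonzero homogeneous invariant, because the
zero set of its annihilator misses a closed orbit. If $\Phi$ does not span $\fa$, a
derivative along the center shows that every $u$ is null. For a product of two pairs,
$\cR=\cR_1\otimes\cR_2$, so the tensor product of free representations is free.

\begin{example}\label{ex:rankone}
{\rm Let $r=1$, with wall multiplicity $m$. Then $\dim\fp=m+1$, $\cR=\C[Y,|Y|^{-1}]$, and
$\hat\gamma=Y/|Y|$ for a unit vector $\gamma$. Torsion means polyharmonic. For $h$ harmonic
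of degree $l$,
$$
\Delta(h|Y|^s)=s(s+2l+m-1)\,h|Y|^{s-2}.
$$
If $m$ is odd, the factor is nonzero for odd $s$, so the sign representation is free.
Taking $l=2$ and $s=-2,-4,\dots$ we see that $\gamma^2$ is then null.
If $m$ is even, the same formula shows that $\gamma$ is null and $\gamma^2$ is not.}
\end{example}

\subsection{Null tensors}

We give three sources of null tensors. The first is that $\hat\omega$ is constant along
affine subspaces.

\begin{lemma}\label{lem:fibre}
Let $\omega\in\fa_\R$ and $\mathfrak q=\sum_{\alpha(\omega)\ne0}\fp_\alpha$. If a nonzero
invariant $P$ vanishes on $\mathfrak q$, then every power of $\omega$ is null.
\end{lemma}
\begin{proof}
We work with real forms. Let $\fp_\omega=\mathfrak q^\perp$ be the centralizer of $\omega$
in $\fp$, and $\fu=\sum_{\alpha(\omega)\neq0}\fk_\alpha$. The map $(U,Y)\mapsto e^{\ad U}Y$
on $\fu\times\fp_\omega$ is a chart at $(0,\omega)$. Its Jacobian is $j(U)J(Y)$, where
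$J(Y)=\det(\ad Y:\fu\to\mathfrak q)$ is a polynomial. One branch of $\hat\omega$ equals
$e^{\ad U}\omega$, so a component of $\hat\omega^{\otimes l}$ is a function $f(U)$.
For a test function $\phi$ supported in the chart, the invariance of $P$ gives
$$
\int f\,P(\partial)^N\phi=\int f(U)j(U)\int_{\fp_\omega}J(Y)\,
\big(P(\partial)^N(\phi\circ e^{\ad U})\big)(Y)\,dY\,dU .
$$
As $P$ vanishes on $\mathfrak q$, each term of $P(\partial)^N$ contains $N$ derivatives
tangent to $\fp_\omega$. For $N>\deg J$ the inner integral is zero. So
$P(-\partial)^Nf=0$ in the chart, and everywhere by analytic continuation.
\end{proof}

\begin{corollary}\label{cor:fibre}
All powers of $\omega\in\fa_\R$ are null in the following cases.
\begin{enumerate}
\item[(a)] $\Phi$ has type $A_{n-1}$, $n\ge3$, and $\omega$ is a sum of distinct $e_i$,
projected to $\fa$.
\item[(b)] $G$ is locally $SL(n,\R)$, $Sp(n,\R)$ or $SO_0(n,q)$ with $q>n$, and $\omega$ is a
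combination of fewer than $n/2$ of the $e_i$. This remains true for each $\Phi_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The roots take the values $0,\pm1$ on $\omega$. Hence $\exp(\pi i\ad\omega)$ commutes
with $\theta$, is the identity on $\fa$ and is $-1$ on $\mathfrak q$. It preserves the
invariants, so the cubic invariant vanishes on $\mathfrak q$.

(b) Here $\fp_\R$ consists of real traceless symmetric, complex symmetric or real
$n\times q$ matrices. If $\omega$ involves $j$ of the $e_i$, the entries of an element of
$\mathfrak q_\R$ lie in $j$ rows and $j$ columns. Its rank is at most $2j<n$, so
$P=\det YY^*$ vanishes on it. For $\Phi_0$, restrict $P$ to $\fp_0$.
\end{proof}

The second source is an even multiplicity. The constant term argument below is modelled
on the orthogonality of Jack polynomials \cite[VI.10]{macdonald}.

\begin{lemma}\label{lem:even}
Let $\Phi$ have type $B_n$, $C_n$ or $BC_n$, with $a$ even. If $k\le2$ and $k<n$, then
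every element of $S^k(\fa)$ is null.
\end{lemma}
\begin{proof}
Put $y_i=x_i^2$ and $V=\prod_{i<j}(y_i-y_j)$, and consider the invariants
$P=y_1\cdots y_n$ and $\chi(z)=\prod_i(z^2-y_i)$. The residue of $\nabla_Y\chi/\chi$ at
$z=x_i$ is $-\nabla x_i=-\hat e_i$. So a product of $k$ of the $\hat e_i$ is a contour
integral of $1/(\chi(z_1)\cdots\chi(z_k))$ times a polynomial in $Y$ of bounded degree.
It suffices to kill this fraction by a fixed power of $P(\partial)$. Expanding at
$z_l=\infty$, it suffices to kill every product $f$ of $k$ complete symmetric polynomials
$h_j(y)$. We show that $P(\partial)^Nf=0$ for $N=a(n-1)+1$.

We have $h_jV=\sum_i\pm y_i^{\,j+n-1}V_i$, where $V_i$ is the Vandermonde product of the
variables other than $y_i$. As $k\le a$, each monomial of $fV^a$ has at most $k$
exponents exceeding $a(n-1)$. As $k<n$, it has an exponent less than $N$.

Let $L$ be the radial part of $P(\partial)$, and $\varrho=P^{(b+1)/2}$. The operator $L$ is
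formally symmetric for the radial measure $\varrho V^a\prod dy_i/y_i$. Let CT denote the
constant term, computed as an integral over a torus with distinct radii $|y_i|$. For a
symmetric polynomial $g$ in the $1/y_i$, integration by parts gives
\begin{equation}\label{eq:ct}
{\rm CT}\big[(L^Nf)V^a\,g\big]={\rm CT}\big[fV^a\,\varrho L^N(\varrho^{-1}g)\big].
\end{equation}
By (D4), $\varrho L\varrho^{-1}$ acts as $(T_1'\cdots T_n')^2$, where
$$
T_i'=\partial_i-\frac{b+1}{x_i}+\frac b2\,\frac{1-s_{e_i}}{x_i}
+\frac a2\sum_{j\ne i}\Big(\frac{1-s_{e_i-e_j}}{x_i-x_j}+\frac{1-s_{e_i+e_j}}{x_i+x_j}\Big).
$$
Suppose all exponents in a Laurent polynomial in $x$ are at most $e$. Each term of $T_i'$
makes the exponents of the variables it involves at most $e-1$, and leaves the others
alone. So $T_1'\cdots T_n'$ lowers the bound to $e-1$. Therefore all $y$-exponents in
$\varrho L^N(\varrho^{-1}g)$ are at most $-N$, and (\ref{eq:ct}) is zero. Since $a$ is even,
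$(L^Nf)V^a$ is a symmetric polynomial, and we have shown that its coefficients vanish.
\end{proof}

The third source is an induction on the rank. Let $\fg$ be semisimple. Call
$\omega\in\fa_\R\setminus\{0\}$ an {\it edge} if the roots vanishing on it form a system
$\Phi_\omega$ of rank $r-1$. Its centralizer in $\fp$ is then $\C\omega\oplus\fp'$, where
$\fp'$ belongs to a semisimple pair with Cartan subspace $\omega^\perp\subset\fa$, root
system $\Phi_\omega$ and Weyl group $W_\omega$. Each $u\in S(\fa)$ is uniquely
$\sum_j\omega^ju_j$ with $u_j\in S(\omega^\perp)$.

\begin{lemma}\label{lem:purity}
Let $\fg$ be semisimple and $r\ge2$. If, for every edge $\omega$, all $u_j$ are null for
$\Phi_\omega$, then $u$ is null.
\end{lemma}
\begin{proof}
Let $\cF\subset\cR$ be the module generated by the components of $\hat u$, and let
$(Y,\xi)\in\fp\times\fp$ be in its characteristic variety. The generators span a
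$\fk$-stable space, so $[Y,\xi]=0$. We claim that there is a closed set $S\subset\fa/W$ of
codimension at least two such that
\begin{equation}\label{eq:char}
\pi(Y)=0\quad\hbox{or}\quad\pi(\xi)\in S .
\end{equation}
If $\pi(Y)\ne0$, we may conjugate so that $Y$ is close to its semisimple part
$H\in\fa\setminus\{0\}$. Write the centralizer of $H$ in $\fp$ as $\mathfrak z\oplus\fp'$,
with $\mathfrak z\ne0$ central. It contains $\xi$. Use the chart $e^{\ad U}(H+Y')$, with
$U\in\sum_{\alpha(H)\ne0}\fk_\alpha$ and $Y'\in\mathfrak z\oplus\fp'$. The branches of
$\hat u$ are $e^{\ad U}\widehat{wu}(Y')$, $w\in W$, with the hat taken in the centralizer.
They are all killed by the derivatives along $\mathfrak z$, so $\xi\in\fp'$. If
$\dim\mathfrak z=1$, they are also killed, by hypothesis, by $P'(\partial)$ for a nonzero
invariant $P'$ of $\fp'$, so $P'(\xi)=0$. Only finitely many centralizers occur, and
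(\ref{eq:char}) follows.

Let $\cQ$ be the dual $\cF^*$ modulo its torsion. It is graded, carries a rational
$\bK$-action, and its characteristic variety lies in that of $\cF$. Filter $\cQ$ by
$G_j=\C[Y]_{\le j}\,\C[\partial]\,E$, where $E$ is a finite-dimensional, graded, $\bK$-stable
space of generators. On each homogeneous component this is a shift of a good filtration
by order. So $\gr\cQ$ is supported on the characteristic variety.

Let $A=\C[\partial]^\bK$ and $B=\C[Y]^\bK$, and let $Q$ be a $\bK$-isotypic component of
$\cQ$. A commuting pair $(Y,\xi)$ of nilpotent elements has $0$ in its orbit closure.
Indeed, a normal $\mathfrak{sl}_2$-triple for $Y$ \cite{kr} contracts it to a pair
$(0,\xi')$ with $\xi'$ nilpotent. By Hilbert's finiteness theorems, $\gr Q$ is therefore
finitely generated over $B\otimes A$.

Let $I\subset A$ be the ideal of $S$. By (\ref{eq:char}), a power of $I$ kills $\gr_jQ$
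for all $j$ greater than some $j_0$. So every element of $Q$ is carried by a power of $I$
into the finitely generated $A$-module $Q\cap G_{j_0}$. Since $Q$ is torsion free and $S$
has codimension at least two, $Q$ lies in the reflexive hull of that module. Thus $Q$ is
finitely generated over $A$, and its degrees are bounded above.

It follows that the invariants of positive degree in $B$ act locally nilpotently on $\cQ$.
So $\cQ$ is supported on the nilpotent cone. By (D1), $\cQ^*$ is a submodule of $\cR$ with
that support, and hence is zero. So $\cF^*$ is a torsion module, and by (D1) so is $\cF$.
\end{proof}

\begin{proposition}\label{prop:null}
Let $\fg$ be semisimple.
\begin{enumerate}
\item[(a)] If $\Phi\notin\cC_1$, every element of $\fa$ is null.
\item[(b)] If $\Phi\notin\cC_2$, every element of $S(\fa)$ of degree at most two is null.
\end{enumerate}
\end{proposition}
\begin{proof}
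We use induction on the rank. Constants are null and $\cC_1\subset\cC_2$, so (b) only
concerns $S^2(\fa)$.

Suppose $\Phi$ is reducible. A monomial that does not involve every component is null.
This gives (a), and (b) if there are at least three components. With two components,
one is outside $\cC_1$, and (a) for it disposes of the mixed monomials.

Now let $\Phi$ be irreducible. Rank one is Example \ref{ex:rankone}. Type $A_{n-1}$,
$n\ge3$, follows from Corollary \ref{cor:fibre}(a), since $e_i^2$ and $(e_i+e_j)^2$ span
$S^2(\fa)$. In types $B_n$, $C_n$, $BC_n$ with $a$ even, Lemma \ref{lem:even} gives (a) for
$n\ge2$ and (b) for $n\ge3$. It also gives (a) for $n=2$ and $b$ even, after a rotation of
the coordinates by $\pi/4$. For $a=1$, Corollary \ref{cor:fibre}(b) gives (a) for $n\ge3$
and (b) for $n\ge5$.

Next take $B_3$ with $a=1$ and $b$ even. The squares $e_i^2$ are null by Corollary
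\ref{cor:fibre}(b). To the products $e_ie_j$, $i\neq j$, we apply Lemma \ref{lem:purity}.
The systems $\Phi_\omega$ are $A_2$, $A_1\times B_1$ and $B_2$. The first two are outside
$\cC_2$. For $B_2$, the coefficients $u_j$ are either linear, hence null by (a), or the
product $e_1e_2$ in the coordinates of $B_2$. For this product we apply Lemma
\ref{lem:purity} in $B_2$. At the edge $e_1$ the coefficient is linear and the
multiplicity is $b$. At the edge $e_1+e_2$ the coefficients are a constant and a square,
and the multiplicity is $1$. All are null by Example \ref{ex:rankone}.

For (a) there remain the complex $G_2$ and the types $D_n$ $(n\ge4)$, $E_n$, $F_4$. No
$\Phi_\omega$ of these is in $\cC_1$. For (b) there remain $D_n$, $E_n$, the system $B_4$
with $b$ even, and the systems $F_4$ that are not odd. Each $\Phi_\omega$ of these has rank
at least three and contains no odd $B_2$ or $G_2$, so it is outside $\cC_2$. In all these
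cases Lemma \ref{lem:purity} and the induction hypothesis finish the proof.
\end{proof}

\subsection{Tensors that are not null}

In this subsection $\fg$ is semisimple. Say that an edge $\omega$ {\it detects} $\tau$ if
the restriction of $\tau$ to $W_\omega$ has a free constituent.

\begin{lemma}\label{lem:detect}
Suppose $\omega$ detects $\tau$ and a homogeneous invariant $P$ kills a nonzero $W$-stable
subspace of $\cR^\tau$. Then $P$ vanishes on the hyperplane $\omega^\perp\subset\fa$.
If $\tau$ is detected by two edges whose lines are not $W$-conjugate, then $\tau$ is free.
\end{lemma}
\begin{proof}
Take $f\ne0$ in the subspace, of free type $\tau'$ under $W_\omega$. Use the chart
$e^{\ad U}((1+s)\omega+Y')$, $Y'\in\fp'$. Under the scaling of $(U,s,Y')$ by $\epsilon$, the
function $f$ has a Laurent expansion in $\epsilon$. Its first coefficient $f_0\ne0$ is a
polynomial in $(U,s)$ with coefficients in the $\tau'$-part of the ring $\cR$ of $\fp'$.
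By the rescaling principle, $f_0$ is killed by an operator with constant coefficients,
whose part free of $\partial_U$ and $\partial_s$ is $P|_{\fp'}(\partial)$. This part kills the
terms of $f_0$ of highest degree in $(U,s)$. Since $\tau'$ is free, $P|_{\fp'}=0$.

If $\tau$ is not free, a nonzero invariant kills a nonzero $W$-stable subspace of
$\cR^\tau$. Applying its factors one at a time, we may assume it is irreducible in
$\C[\fa]^W$. Its zero set in $\fa/W$ then cannot contain the images of two non-conjugate
hyperplanes.
\end{proof}

The two edges of $A_2$ span conjugate lines, so that system needs its own argument.

\begin{lemma}\label{lem:a2}
For $SL(3,\R)/SO(3)$ the sign representation is free.
\end{lemma}
\begin{proof}
Suppose not. At a regular semisimple point, the polynomial covariants with values in a
$\bK$-module span its $\bL$-fixed vectors. Contracting with one of them, we get a nonzero
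$\bK$-invariant torsion element $f$ of sign type. We may assume it is homogeneous and
killed by an irreducible invariant. By Lemma \ref{lem:detect} and Example
\ref{ex:rankone}, that invariant is the determinant.

Extend functions to all symmetric $3\times3$ matrices, constantly along the identity.
Consider a nonzero invariant solution $g\in\cR$ of $\det(\partial)g=0$ that is homogeneous
of degree $d$ and odd under the exchange of the eigenvalues $x_2,x_3$. As $x_1\to\infty$,
we have $g\sim c\,x_1^{d-j}(x_2-x_3)^j$ with $c\ne0$ and $j$ odd. Write
$$
Y=\begin{pmatrix}t&v^T\\ v&Y'\end{pmatrix}.
$$
The scaling $(t,v)\mapsto(\lambda^2t,\lambda v)$ preserves the equation. Letting
$\lambda\to\infty$ gives the solution $t^{d-j}\phi(Y'-vv^T/t)$, where $\phi$ is the $j$th
power of the eigenvalue gap of a $2\times2$ matrix. At $v=0$, direct differentiation gives
$$
\det(\partial)\big[t^{d-j}\phi(Y'-vv^T/t)\big]=(d-j+1)\,t^{d-j-1}\det(\partial)\phi .
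$$
Here $\det(\partial)\phi$ is a nonzero multiple of $j^2$ times the $(j-2)$th power of the gap.
So $j=d+1$. Hence $d$ is even, and in each degree $g$ is unique up to a scalar.

Let $\chi(z)=\det(z-Y)$. Cayley's identity
$\det(\partial)\det^s=s(s+\frac12)(s+1)\det^{s-1}$ \cite[Ch.~VII]{fk} shows that
$\det(\partial)$ kills $1/\chi(z)$, and so its residues. Thus
$g_0=1/\chi'(x_2)-1/\chi'(x_3)$ is a solution of degree $-2$. Its $W$-type is the reflection
representation. The Laplacian preserves solutions and $W$-types. It is injective on
functions odd in $x_2,x_3$, as their leading terms show. So suitable $\Delta^if$ and
$\Delta^{i'}g_0$ are nonzero solutions of the same degree and different $W$-types. This
contradicts uniqueness.
\end{proof}

\begin{proposition}\label{prop:free}
The following representations are free.
\begin{enumerate}
\item[(a)] For odd $B_n$ or $C_n$, the span $\tau_n$ of the squarefree monomials of degree
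$\lceil n/2\rceil$ in $e_1,\dots,e_n$.
\item[(b)] For odd $G_2$, the reflection representation.
\item[(c)] For $SL(n,\R)/SO(n)$, $n\ge3$, the representation with partition
$\lambda_n=(\lceil\frac{n-1}2\rceil,\lfloor\frac{n-1}2\rfloor,1)$. It occurs in $S(\fa)$ in
degree $\lceil n/2\rceil+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The representation $\tau_n$ is irreducible, since the sign changes act on the monomials
by distinct characters, which $W$ permutes transitively. The case $n=1$ is Example
\ref{ex:rankone}. For $n\ge2$, the restriction at the edge $e_1$ contains $\tau_{n-1}$. The
restriction at the edge $e_1+e_2$ contains $(e_1-e_2)\tau_{n-2}$, that is
${\rm sign}\otimes\tau_{n-2}$, with the second factor absent if $n=2$. Induction and Lemma
\ref{lem:detect} apply.

(b) Both edges detect the representation.

(c) The case $n=3$ is Lemma \ref{lem:a2}. Put $\lambda_2=(1,1)$. For $n\ge4$, the partition
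$\lambda_n$ contains $\lambda_{n-1}$, and $\lambda_n/\lambda_{n-2}$ consists of two boxes in
different rows. By Pieri's rule \cite{macdonald}, the restrictions to $S_{n-1}$ and
$S_{n-2}\times S_2$ contain $\lambda_{n-1}$ and $\lambda_{n-2}\otimes{\rm sign}$. The
corresponding edges span non-conjugate lines, so induction applies again. The Specht
polynomials of $\lambda_n$ have degree $\lfloor\frac{n-1}2\rfloor+2=\lceil n/2\rceil+1$.
\end{proof}

\begin{lemma}\label{lem:complex}
If $G$ is the complex group of type $B_2$ or $G_2$, the nonzero $W$-invariant elements of
$S^2(\fa)$ are not null.
\end{lemma}
\begin{proof}
Now $\fp$ is a complex simple Lie algebra with its adjoint action. In polar coordinates
$(t,\vartheta)$ on $\fa$, the basic invariants are $P_1=t^2$ and $P_2=t^h\cos h\vartheta$,
with $h=4$ or $6$. For $u=e_1^2+e_2^2$ we have $\hat u=\sum g_{ij}\nabla P_i\otimes\nabla P_j$,
where $g_{ij}$ is the metric of $\fa$ in the coordinates $P_1,P_2$. In particular
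$$
g_{22}=\frac{P_1}{h^2\,\delta_+\delta_-},\qquad \delta_\pm=P_1^{h/2}\pm P_2 .
$$
The module $\cF$ generated by the components of $\hat u$ maps to
$$
\cO[1/\delta_+\delta_-]\big/\big(\cO[1/\delta_+]+\cO[1/\delta_-]\big),
$$
the second local cohomology of $\cO=\C[\fp]$ along the nilpotent cone. Along the regular
nilpotent orbit, $dP_1$ and $dP_2$ are independent. So there the quotient is the simple
module of the trivial local system on the orbit, and $g_{22}$ is a local section of $\cF$.
Its image is nonzero, because $\delta_+,\delta_-$ is a regular sequence and
$P_1\notin(\delta_+,\delta_-)=(P_1^{h/2},P_2)$. So the module of (D2) is a composition
factor of $\cF$.
\end{proof}

\section{Recovering a distribution from its fields}

Theorem 3 of \cite{balov} asserts that $F$ can be recovered from $\Sigma$ under three
hypotheses. The support is compact, $\exp^{-1}$ is Lipschitz on it, and random matrices
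of squared distances have full rank. The last condition is conjectured there for all
curved manifolds, and it is studied on spheres in \cite{balov2}.

Related uniqueness results concern other transforms. Lyons \cite{lyons1,lyons2} recovers
a distribution from its mean unsquared distances on real hyperbolic spaces, and on
subsets of spheres with at most one antipodal pair. Geh\'er, Titkos and Virosztek
\cite{gtv} detect atoms on a sphere through the singularity of $d^2$ at the antipode.
Hartmann, Li and Mio \cite{hlm} define a different covariance by means of the heat
kernel. We know of no earlier classification for the field $\Sigma$.

\subsection{Invariant operators}

Let $\cZ$ be the algebra of differential operators on $M$ induced by the center of
$U(\fg)$, and let $\cZ_N$ come from the elements of degree at most $N$. These operators are
$G$-invariant and extend to $X$. Their symbols include $r$ algebraically independent
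invariants, so
\begin{equation}\label{eq:dimZ}
\dim\cZ_N\ge cN^r
\end{equation}
for some $c>0$. Let $E$ be the span of the components of $Z$, and put
$\cU_N=U_N(\fg)E$ and $\cU=U(\fg)E$. Each $\cU_N$ is $\fk$-stable.

The next proposition reduces our problem to the flat models. The use of the moment map on
$\bar X$ in its proof follows Ginsburg \cite{ginsburg}.

\begin{proposition}\label{prop:criterion}
A nonzero $D\in\cZ$ with $DZ=0$ exists if and only if, for every $H_0\in\fa$, all elements
of $S(\fa)$ of degree at most $k$ are null for $\Phi_0$.
\end{proposition}
\begin{proof}
Suppose $DZ=0$. Then $D$ kills the tensor powers, of order $l\le k$, of all the branches
(\ref{eq:branches}). These are polynomial in $\gamma$, and $H_0+\Lambda$ is Zariski dense, so
the same holds for all $\gamma\in\fa$. Apply the rescaling principle in the chart
(\ref{eq:chart}). The limit is $\hat\gamma^{\otimes l}$, which does not depend on $U$. It is
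therefore killed by $P_0(\partial_Y)$, where $P_0$ is the symbol of $D$ at $x_0$ restricted to
$\fp_0$. On $\fa$ this agrees with the symbol of $D$ at $o$, so $P_0\ne0$. The powers
$\gamma^l$ span $S^l(\fa)$.

Conversely, suppose the condition holds. For each of the finitely many $\Phi_0$, choose a
nonzero homogeneous invariant $P_0$ of $\fp_0$ such that $P_0(\partial)$ kills
$(Y+\hat\gamma)^{\otimes l}$ for all $\gamma$ and all $l\le k$. Choose a nonzero homogeneous
invariant $P$ of $\fp$ whose restriction to $\fa$ is divisible by every $P_0|_\fa$.

Let $\cM$ be the $\cD_X$-module generated by $E$ inside
$\C[\bK/\bL\times T']\otimes\C[\fa]_{\le k}$. The latter is the direct image of a regular
unipotent connection, so $\cM$ is regular holonomic. Let $\mu:T^*X\to\fg$ be the moment map.
We claim that it sends the characteristic variety of $\cM$ into
$$
V=\{\xi\in\fp:P(\xi)=0\}.
$$
Let $\xi$ be the image of a characteristic covector at $x$. Since $E$ is $\fk$-stable,
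$\xi\in\fp$. After conjugation by $\bK$ we may assume that $x=go$, with
$g=\exp(Y)\exp(H_0)$ and $Y\in\fp_0$ small. Also $\xi\in g\cdot\fp$. So $\xi$ is fixed by
$g\,\theta(g)^{-1}=\exp(2H_0)\exp(2Y)$. As $Y$ is small, this forces $\xi\in\fp_0$ and
$[Y,\xi]=0$. In the chart (\ref{eq:chart}), the value of the covector on $Y'\in\fp_0$ is then
$$
\Big\langle\xi,\frac{e^{\ad Y}-1}{\ad Y}Y'\Big\rangle=\langle\xi,Y'\rangle .
$$
By (\ref{eq:branches}), $P_0(\partial_Y)$ kills every branch of $Z$. Hence $P_0(\xi)=0$ and
$P(\xi)=0$, which proves the claim.

Let $\bar\cM$ be generated by $E$ over the logarithmic operators on $\bar X$, filtered by
order. By (D3), the logarithmic cotangent bundle is closed in $\bar X\times\fg$, so $\mu$
extends to a proper map, and the support of $\gr\bar\cM$ is mapped into $V$. So
$\Gamma(\bar X,\gr\bar\cM)$ is a finitely generated $S(\fg)$-module supported in $V$.
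For the filtration induced on $\cU$, the module $\gr\cU$ is a submodule of it. That
filtration is therefore good.

The support does not depend on the good filtration. So, for the filtration $\cU_N$, the
module $\gr\cU$ is finitely generated over $S(\fp)$ and killed by some $P^j$. Then
$\Hom_K(E,\gr\cU)$ is finitely generated over $S(\fp)^K/(P^j)$, a ring of dimension at most
$r-1$. Thus $\dim\Hom_K(E,\cU_N)=O(N^{r-1})$. By (\ref{eq:dimZ}), the restriction map
$\cZ_N\to\Hom_K(E,\cU_N)$ has a nonzero kernel for large $N$.
\end{proof}

When no operator kills $Z$, some operator makes it decay.

\begin{lemma}\label{lem:decay}
Suppose $DZ\neq0$ for all nonzero $D\in\cZ$. For every $J$ there is $D\in\cZ$ with $DZ\ne0$
and $\|DZ(p)\|\le Ce^{-J\,d(o,p)}$.
\end{lemma}
\begin{proof}
We use Harish-Chandra's computation of radial parts. For $\xi\in\fg_\alpha$, the vector field
of $\xi-\theta\xi$ at $\exp(H)o$ is $-\coth\alpha(H)$ times that of $\xi+\theta\xi\in\fk$.
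By induction on $N$, the restriction to $\exp(\fa_\R)o$ of an element of $\cU_N$ is a
polynomial of degree at most $k$ in $H$ and at most $N$ in the $\coth\alpha(H)$. Put
$t_i=e^{-2\alpha_i(H)}$ for the simple roots $\alpha_i$. For $D\in\cZ_N$ we get
$$
DZ(\exp(H)o)=\frac{R(H,t)}{\prod_{\alpha>0}(1-e^{-2\alpha(H)})^N},
$$
where $R$ is a polynomial of degree at most $k$ in $H$ and $O(N)$ in $t$. Divisibility of $R$
by $(t_1\cdots t_r)^{J'}$ imposes $O(N^{r-1})$ linear conditions. By (\ref{eq:dimZ}), some
$D\ne0$ meets them.

It remains to control the denominator. Fix $v$ with $0<\alpha(v)\le1/2$ for all $\alpha>0$,
and let $H$ be in the closed positive chamber. In the disc $|\zeta|\le2$, the function
$DZ(\exp(H+\zeta v)o)$ can have poles only at the real points $-\alpha(H)/\alpha(v)$. It is
smooth on the real axis, so it has none. Some circle $|\zeta|=s$ with $1\le s\le2$ keeps a
distance from these points that does not depend on $H$. The denominator is bounded below
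on it, and the maximum principle gives
$$
\|DZ(\exp(H)o)\|\le C(1+|H|)^k(t_1\cdots t_r)^{J'} .
$$
Since $\|DZ\|$ is $K$-invariant, it suffices to take $J'$ large.
\end{proof}

\begin{proposition}\label{prop:recover}
Suppose $DZ\neq0$ for all nonzero $D\in\cZ$.
\begin{enumerate}
\item[(a)] A signed measure $\nu$ on $M$ with finite $k$th absolute moment, whose fields of
order at most $k$ vanish on a nonempty open set, is zero.
\item[(b)] There is a neighborhood $O$ of $o$ in $X$ with the following property. If $\nu$ is
a finite measure on $O$ and $\int Z(hx)d\nu(x)=0$ for all $h$ near $1$, then $\nu$
annihilates $\C[X]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $D$ from Lemma \ref{lem:decay}, with $J$ large. Choose a component $f$ of $DZ$ and
$g_0\in G$ with $f(g_0o)\ne0$, and put
$$
\psi(p)=\int_Kf(g_0\kappa p)\,d\kappa .
$$
This function is $K$-invariant, nonzero and $O(e^{-Jd(o,p)})$. Its spherical transform
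$\tilde\psi(\lambda)$ is real analytic and not identically zero, so it is nonzero for almost
every real $\lambda$.

In both cases, Lemma \ref{lem:ext} shows that $g\mapsto\int Z(gx)d\nu(x)$ is real analytic on
$G$ and can be differentiated under the integral sign. It vanishes on an open set, hence
everywhere. Applying $D$ and averaging, we get
\begin{equation}\label{eq:psi}
\int\psi(gx)\,d\nu(x)=0,\qquad g\in G .
\end{equation}

(a) Convolve $\nu$ with a $K$-invariant test function. The result lies in $L^1\cap L^\infty$,
hence in $L^2(M)$, and it still satisfies (\ref{eq:psi}). Under the Fourier transform on
$M$ \cite[Ch.~III]{helgason2}, convolution with $\psi$ is multiplication by $\tilde\psi$. So the
result is zero, and $\nu=0$.

(b) By Lemma \ref{lem:ext}, $\psi(gx)$ is holomorphic in $x$ and $O((1+|g|)^k)$ on a polydisc
about $o$ that does not depend on $g$ or $J$. On the real points of the polydisc it is
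$O(e^{-J|g|})$. Apply the two-constants theorem in each variable. On a smaller polydisc $O$
it gives the bound $O((1+|g|)^ke^{-cJ|g|})$, with $c>0$ independent of $J$.

Shrink $O$ so that Helgason's plane waves $e_{\lambda,b}(x)=e^{(i\lambda+\rho)A(x,b)}$ are all
holomorphic and bounded on it. For real $\lambda$ and large $J$, the identity
$$
\int_G\psi(g^{-1}x)\,e_{\lambda,b}(go)\,dg=\tilde\psi(\lambda)\,e_{\lambda,b}(x)
$$
extends from real $x$ to $O$, with uniform absolute convergence. By (\ref{eq:psi}),
$\int e_{\lambda,b}\,d\nu=0$ for almost every real $\lambda$, and so for all complex $\lambda$.
By the Iwasawa decomposition, the plane waves include a highest weight vector of each
irreducible submodule of $\C[X]$, together with its $K$-translates, and these span the
submodule.
\end{proof}

\subsection{Recovering from covariance}\label{sec:main}

Now let $M$ be any connected Riemannian symmetric space of positive dimension. Let $M^*$ be
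obtained from its universal cover by replacing each compact factor by the noncompact dual.
Thus $M=M^*$ exactly when $M$ is simply connected and of nonpositive curvature.

For $M=M^*$ we use the following reconstruction. Fix a sequence $p_i$ dense in $M$ and a
sequence $q_j$ dense in a nonempty bounded open set. Let $\Sigma[f]$ denote the covariance
field of a probability mass function $f$. Among all $f$ on $\{p_1,\dots,p_m\}$, let
$\hat F^m$ minimize the convex function
$$
H_m(f)=\sum_{j\le m}2^{-j}\,\|\Sigma[f](q_j)-\Sigma(q_j)\| .
$$

\begin{theorem}\label{th:main}
Let $M$ be a symmetric space, and let $\cC_2$ be the class of Definition \ref{def:classes}.
\begin{enumerate}
\item[(a)] Let $M=M^*\in\cC_2$. Two distributions with finite second moments whose covariance
fields agree on a nonempty open set are equal. For every such distribution $F$, the sequence
$\hat F^m$ converges to $F$ in the quadratic Wasserstein distance.
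\item[(b)] Let $M^*\in\cC_2$. There is $\epsilon>0$ such that two distributions supported in a
ball $B$ of radius $\epsilon$, whose covariance fields agree on a nonempty open subset of $B$,
are equal.
\item[(c)] Let $M^*\notin\cC_2$, and let $B$ be a sufficiently small ball. Every smooth density
supported in $B$ belongs to an infinite-dimensional convex family of such densities with the
same covariance field on $B$. If $M=M^*$, then $B$ may be any ball, and the fields agree on
all of $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $k=2$. We first show that a nonzero invariant operator kills $Z$ on $M^*$ if
$M^*\notin\cC_2$, and that no nonzero element of $\cZ$ does so if $M^*\in\cC_2$.

Let $M^*\notin\cC_2$. If there is a Euclidean factor, a third derivative along it kills $Z$.
Otherwise, by Lemma \ref{lem:sub}, each $\Phi_0$ either fails to span $\fa$ or lies outside
$\cC_2$. Propositions \ref{prop:null} and \ref{prop:criterion} give the operator.

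Let $M^*\in\cC_2$. By Proposition \ref{prop:criterion}, we need some $H_0$ and a tensor of
degree at most two that is not null for $\Phi_0$. We take $H_0=0$ unless we say otherwise.
\begin{itemize}
\item Rank one is Example \ref{ex:rankone}.
\item For a member of $\cC_1$, the representation $\fa$ is free, by Example \ref{ex:rankone} and
Proposition \ref{prop:free}. For a product of two members, $\fa_1\otimes\fa_2$ is free.
\item For odd $B_n$ or $C_n$ with $n=3,4$, the tensor $e_1e_2$ is not null, by Proposition
\ref{prop:free}. For odd $F_4$, take $H_0=\pi ie_1$ with $e_1$ a short root. Then $\Phi_0$ is an
odd $B_4$.
\item The complex groups of rank two are covered by Lemma \ref{lem:complex}. The remaining
spaces of rank two have type $C_2$ or $BC_2$ with $m_{2e_i}$ odd. For $H_0=\frac{\pi i}2e_2$,
the system $\Phi_0$ is a product of two odd systems of rank one.
\end{itemize}

To pass from $M^*$ to $M$, note that $\vc{qp}$ depends only on the connection. A small ball
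of $M$ is the image under $Y\mapsto\exp(Y)o$ of a ball in a real form of $\fp$, obtained by
multiplying the relevant factors by $i$. On the ball, $\vc{qp}$ is the restriction of the same
holomorphic function of $(q,p)$ as on $M^*$.

(c) Let $D\ne0$ be an invariant operator that kills $Z$. By invariance and analytic
continuation, it kills the constants and the functions $p\mapsto\vc{qp}\otimes\vc{qp}$ on $B$,
for all $q\in B$. If $M=M^*$, it does so on $M$ for all $q$. Replacing $D$ by its real or
imaginary part, we may take it real. For each test function $\phi$ in $B$, the function
$D^*\phi$ then has integral zero and covariance field zero. Take infinitely many disjoint balls
on which the given density is positive, and in each a $\phi$ with $D^*\phi\ne0$. Adding small
multiples of these functions to the density produces the family.

(b) Let $\nu$ be the difference of the two distributions, with $B\subset O$ small. The
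holomorphic function $h\mapsto\int Z(hx)d\nu(x)$ vanishes on an open subset of a real form of
$\bG$, hence near $1$. By Proposition \ref{prop:recover}(b), $\nu$ annihilates $\C[X]$. The ball
is fixed by a complex conjugation of $X$. So $\C[X]$ is dense in $C(\bar B)$ by the
Stone--Weierstrass theorem, and $\nu=0$.

(a) Uniqueness is Proposition \ref{prop:recover}(a). Mass functions on the points $p_i$ are
dense in the Wasserstein space, and Wasserstein convergence implies uniform convergence of
covariance fields on bounded sets. So $H_m(\hat F^m)\to0$, and $\Sigma[\hat F^m](q_j)\to\Sigma(q_j)$
for every $j$. Taking traces, the second moments about $q_1$ converge. In particular the
sequence is tight.

By Lemma \ref{lem:ext}, the functions $g\mapsto\int Z(gp)\,d(\hat F^m-F)(p)$ form a normal family
near $G$. The second order part of any limit vanishes on an open subset of $G$, so the limit is
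zero. Hence these functions tend to zero with all their derivatives, and
$\int\psi(gp)\,d(\hat F^m-F)(p)\to0$ for all $g$. As $\psi$ is bounded and continuous,
(\ref{eq:psi}) holds with $\nu=F'-F$ for any weak limit point $F'$. So $F'=F$. Weak convergence
and convergence of second moments together give Wasserstein convergence.
\end{proof}

Part (a) needs no compact support and no rank hypothesis. Part (b) covers all spheres of
dimension at least two, the projective spaces over $\C$ and $\mathbb H$, and $SO(3)$. Part (c)
shows that Theorem 3 of \cite{balov} cannot hold as stated.

\begin{example}
{\rm Let $M=M^*$ be non-flat. Then $\exp_q^{-1}$ is $1$-Lipschitz, since the curvature is
nonpositive. The full rank condition, in the form used in the proof of that theorem, asks
that $\{d^2(q_i,q_j)\}$ be almost surely nonsingular for $N\ge2$ points drawn independently
from densities. It also holds. Indeed, $M$ contains a totally geodesic hyperbolic plane.
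Place the points there at distance $R$ along $N$ different rays from one point. As
$R\to\infty$, the matrix divided by $4R^2$ tends to the nonsingular matrix $\{1-\delta_{ij}\}$.
So its determinant is a nonzero analytic function on $M^N$.

Nevertheless recovery fails whenever $M\notin\cC_2$. This happens on $\mathbb H^2\times\R$, on
$\mathbb H^2\times\mathbb H^3$, and on the irreducible space $SL(3,\R)/SO(3)$, where
$\mathbb H^n$ is real hyperbolic space. The argument in \cite{balov} breaks down because its
separation constant depends on the partition.}
\end{example}

\subsection{Recovering from higher moments}

Propositions \ref{prop:criterion} and \ref{prop:recover} hold for every $k$. They tell us how
many fields must be used on the real matrix spaces.

\begin{theorem}\label{th:moments}
Let $n\ge3$. The moment fields of order at most $k$ determine every distribution with finite
$k$th moment if and only if
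\begin{enumerate}
\item[(a)] $k\ge\lceil n/2\rceil+1$, on $SL(n,\R)/SO(n)$;
\item[(b)] $k\ge\lceil n/2\rceil$, on $Sp(n,\R)/U(n)$ and on $SO_0(n,q)/SO(n)\times SO(q)$ with
$q>n$ and $n+q$ odd.
\end{enumerate}
For these $k$, the fields on any nonempty open set suffice. For smaller $k$, every ball
supports different smooth densities with the same fields on the whole space.
\end{theorem}
\begin{proof}
Sufficiency follows from Propositions \ref{prop:free}, \ref{prop:criterion} and
\ref{prop:recover}(a). For smaller $k$ we show that each monomial of degree $l\le k$ in the $e_i$
is null for every $\Phi_0$. Proposition \ref{prop:criterion} and the construction in Theorem
\ref{th:main}(c) then apply.

A monomial in fewer than $n/2$ distinct $e_i$ is a combination of powers of vectors in their
span, so it is null by Corollary \ref{cor:fibre}(b). This settles (b). In case (a), the only
$\Phi_0$ that spans $\fa$ is $\Phi$. Any other monomial of degree $l\le\lceil n/2\rceil$ is
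squarefree, and
$$
l!\prod_{i\in I}e_i=\sum_{I'\subset I}(-1)^{l-|I'|}\Big(\sum_{i\in I'}e_i\Big)^l,\qquad |I|=l .
$$
It is null by Corollary \ref{cor:fibre}(a).
\end{proof}

\subsection{Summary}

On a symmetric space of noncompact type there are two possibilities for the moment fields up
to a given order. Either they determine every distribution that has those moments, or an
invariant differential operator kills their kernel. The alternative is decided by finitely many
flat models.

For the covariance field, recovery is possible exactly on the class $\cC_2$, which stops at rank
four. Non-zero curvature, irreducibility and full rank are not enough, even together. The same
class governs distributions of small support on the other symmetric spaces. There we have not
estimated the radius $\epsilon$, and the negative statement concerns the field on the ball, not
near the cut locus.

\end{document}
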